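# Few Solutions, Few Evaluations: a Bregman Method for Convex Classes of Lipschitz VIP on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic method, requiring no monotonicity, for Variational Inequality Problems (VIP) on a compact convex subset of an $n$-dimensional Hadamard manifold. The vector field is accessed through evaluations. It belongs to a known, otherwise arbitrary, class of uniformly bounded and uniformly Lipschitz fields. Suppose that no convex combination of fields of the class has more than $k$ $\varepsilon$-solutions at mutual distances greater than $\rho$. Then the method finds an $O(\varepsilon+\rho)$-solution with $O(kn^2\log(1/\varepsilon))$ evaluations, for small $\varepsilon$.

We construct Euclidean classes on which no deterministic method improves this bound by more than a factor $O(\log n)$, when $n\ge25$ and $1/\varepsilon$ exceeds a fixed power of $nk$. As an application, we find an approximate zero of a Lipschitz holomorphic map of the ball, under a Rouché-type boundary condition of degree $k$, with a number of evaluations polynomial in $k$, the dimension and the logarithm of the accuracy. All bounds count evaluations, not arithmetic operations.

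**Keywords:** Variational inequality problems, Hadamard manifolds, nonmonotone vector fields, Bregman distances, query complexity.

## 1 Introduction

Optimality conditions, fixed point equations and equilibria of games can all be written as variational inequalities, see Facchinei and Pang [7]. We study the form introduced by Németh [14]. Given a compact convex set $X$ in a Hadamard manifold $M$ of dimension $n$ and a vector field $V$ on $X$, one looks for $x^*\in X$ with

$$(VIP)\qquad \langle V(x^*),\exp_{x^*}^{-1}z\rangle\ge0,\quad\forall z\in X.$$

A main reason for working on manifolds, put forward by Da Cruz Neto et al. [5] and by Papa Quiroz and Oliveira [17], is that a nonmonotone problem may become monotone in a suitable geometry. Proximal methods can then solve it, see Li et al. [12]. Behind this program lies a broader question: *which classes of nonmonotone problems can be solved efficiently?* We study it with cost measured by the number of evaluations of $V$.

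Some restriction is needed. Hirsch, Papadimitriou and Vavasis [10] proved that Lipschitz fixed point problems require exponentially many evaluations. Bernasconi et al. [2] recently proved the same for min-max problems.

Polynomial bounds are known when a geometry is available. Cutting plane methods give them for convex problems [15], and Rusciano [19] extended this to convex minimization on Hadamard manifolds. Chen, Li and Yannakakis [4] obtained such a bound for contractions in the maximum norm, and Haslebacher et al. [9] for contractions in every $\ell_p$ norm. For even $p$ there is now a polynomial time algorithm [6]. In these results an inequality, coming from convexity or contraction, tells on which side of an evaluated point the solutions lie. No such inequality is assumed here, and our problems may have several isolated solutions.

In the present work we prove that it is enough to bound the *number* of solutions, provided that the bound holds for convex combinations of the problems. Let $\mathcal K$ be any class of uniformly bounded, uniformly Lipschitz, single-valued fields. Let $\kappa(\varepsilon,\rho)$ be the largest number of $\varepsilon$-solutions, at mutual distances greater than $\rho$, of one convex combination of members of $\mathcal K$. Theorem 6.1 states that an $O(\varepsilon+\rho)$-solution for an unknown $V\in\mathcal K$ can be found with at most

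$$1+(n+1)\,\kappa(\varepsilon,\rho)\,\ln(N+1)\tag{1.1}$$

inexact evaluations, where $N$ is the number of balls of radius proportional to $\varepsilon$ needed to cover $X$. For small $\varepsilon$ we have $\ln N=O(n\ln(1/\varepsilon))$. Thus, when $\ln N$ is polynomial, a class can be exponentially hard only if some convex combination of its members has exponentially many separated approximate solutions. Theorem 7.1 shows that, in the worst case over classes and for deterministic methods, the joint dependence of (1.1) on $\kappa$, $n$ and $\varepsilon$ is optimal up to a factor $O(\ln n)$ at small accuracies. To our knowledge, no earlier result bounds the number of evaluations for an arbitrary class in terms of a number of solutions.

Our starting point is the Fejér inequality for Bregman distances in [17, Theorem 6.1]. Its proof uses that the pairings $\langle v,\exp_x^{-1}z\rangle$ are affine in $z$, which is true only on flat manifolds, see Kristály et al. [11]. We use instead their linearity in $v$, which always holds. We place the Bregman distance on probability distributions over *finite sets of simultaneous solutions*, where the Fejér inequality is exact. The main step is to show that some evaluation always forces a long Bregman step.

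Several ingredients come from earlier work. The update is a halving scheme as in Littlestone [13]. Fixed point theorems are used to select evaluation points in [4, 9]. Counting sets instead of points is modeled on Pajor's proof of the Sauer–Shelah lemma [16] and on its use by Alon et al. [1]. The lower bound combines the hidden paths of [10] with the smoothed resisting oracle of Guzmán and Nemirovski [8].

Section 2 recalls the geometry that we need. Section 3 defines $\kappa$ and gives examples. Section 4 contains the main combinatorial result. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Some Results on Riemannian Geometry

Throughout, $M$ is a Hadamard manifold of dimension $n\ge1$ with distance $d$, and $X\subset M$ is compact and geodesically convex, with diameter $D>0$. We fix $o\in X$ and $a\ge0$ such that the sectional curvature is at least $-a^2$ on the closed ball of center $o$ and radius $D$. A field $V$ is *$L$-Lipschitz* if $\|P_{x,y}V(x)-V(y)\|\le L\,d(x,y)$, where $P_{x,y}$ is parallel transport along the geodesic from $x$ to $y$.

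**Theorem 2.1** *The following statements hold.*

**i.** $d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le d^2(x,y)$ *for all $x,y,z\in M$.*

**ii.** *Every $p\in M$ has a unique nearest point $x'\in X$, and $\langle\exp_{x'}^{-1}p,\exp_{x'}^{-1}z\rangle\le0$ for all $z\in X$.*

**iii.** *For $z\in X$, the field $x\mapsto\exp_x^{-1}z$ is $(1+aD)$-Lipschitz on $X$. The map $\exp_o$ is $e^{aD}$-Lipschitz on the ball of radius $D$ about the origin of $T_oM$.*

**Proof.** Items i and iii follow from the triangle, Hessian and Rauch comparison theorems, see [20]. For ii, see [3, Proposition II.2.4]. ■

**Theorem 2.2** (Németh [14]) *The (VIP) has a solution for every continuous vector field on $X$.*

**Lemma 2.1** *For $\delta>0$, the set $X$ is covered by at most $(1+2De^{aD}/\delta)^n$ open balls of radius $\delta$ with centers in $X$.*

**Proof.** Take a maximal subset of $X$ whose points are at mutual distances at least $\delta$. The open $\delta$-balls about these points cover $X$. Their images under $\exp_o^{-1}$ lie in a Euclidean ball of radius $D$ and are at mutual distances at least $\delta e^{-aD}$. Comparing volumes gives the bound. ■

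## 3 Classes of VIP on Hadamard Manifolds

Let $\mathcal K$ be a nonempty class of $L$-Lipschitz vector fields on $X$, where $L>0$, with norms bounded by $B$. We write $\operatorname{co}\mathcal K$ for the set of finite convex combinations of its members, with constant coefficients.

We treat the (VIP) and the singularity problem $V(x)=0$ together, by means of a residual $r$ and a constant $\Lambda$:

$$\begin{aligned}
&\text{(VIP):}&& r(x,v)=\max_{z\in X}\langle-v,\exp_x^{-1}z\rangle,&&\Lambda=DL+(1+aD)B;\\
&\text{singularity problem:}&& r(x,v)=\|v\|,&&\Lambda=L.
\end{aligned}$$

Put $r_W(x)=r(x,W(x))\ge0$. A point $x\in X$ is an *$\varepsilon$-solution* for $W$ if $r_W(x)\le\varepsilon$. The exact solutions are the $0$-solutions.

**Lemma 3.1** *The function $r(x,\cdot)$ is convex and $(\Lambda/L)$-Lipschitz. For $W\in\operatorname{co}\mathcal K$, the function $r_W$ is $\Lambda$-Lipschitz.*

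**Proof.** This is clear for the singularity problem. For the (VIP), $r(x,\cdot)$ is a maximum of linear forms of norm at most $D\le\Lambda/L$. By Theorem 2.1, iii, each function $x\mapsto\langle W(x),\exp_x^{-1}z\rangle$ is $\Lambda$-Lipschitz. ■

**Definition 3.1** *A set is $\rho$-separated if its points are at mutual distances greater than $\rho$. For $\varepsilon,\rho>0$, the* solution number *$\kappa(\varepsilon,\rho)$ of $\mathcal K$ is the largest cardinality of a $\rho$-separated set of $\varepsilon$-solutions for a single field $W\in\operatorname{co}\mathcal K$.*

This number is finite because $X$ is compact. We estimate it for three kinds of problems.

### 3.1 Monotone Problems on Hadamard Manifolds

Suppose that every member of $\mathcal K$ is $\sigma$-strongly monotone, that is,

$$\langle V(x),\exp_x^{-1}y\rangle+\langle V(y),\exp_y^{-1}x\rangle\le-\sigma d^2(x,y).$$

This inequality passes to convex combinations. For two $\varepsilon$-solutions of the (VIP), its left side is at least $-2\varepsilon$. Hence $\kappa(\varepsilon,\sqrt{2\varepsilon/\sigma})=1$.

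### 3.2 Singularity Problems with Several Solutions

Let $X$ be the closed unit ball of $\mathbb C^m$, so $n=2m$. Fix $\sigma>0$ and a continuous map $g:\partial X\to\partial X$ of degree $k\ge1$. Let $\mathcal K$ consist of the $L$-Lipschitz maps $F:X\to\mathbb C^m$, holomorphic in the interior, such that

$$\operatorname{Re}\langle F(z),g(z)\rangle\ge\sigma,\quad\forall z\in\partial X.\tag{3.1}$$

We assume that this convex class is nonempty. For instance, (3.1) holds with $g=G/\|G\|$ under the Rouché condition $\|F-G\|\le\|G\|-\sigma$ on $\partial X$, where $G$ is a given holomorphic map with $k$ zeros counted with multiplicity. Every continuous map satisfying (3.1) has degree $k$ and therefore has a zero. In particular $\sigma\le L$, and we may take $B=2L$.

**Proposition 3.1** *For this class and $0<\varepsilon<\sigma$, we have $\kappa\big(\varepsilon,\,8\sqrt m\,(\varepsilon/\sigma)^{1/k}\big)\le k$.*

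**Proof.** Let $F\in\mathcal K$ and let $U$ be the open ball of radius $\sigma$ about $0$. By (3.1), $F:F^{-1}(U)\to U$ is a proper holomorphic map. Hence it is open, and it is a finite covering outside a proper analytic subset of $U$, see [18, Section 15.1]. Since holomorphic maps preserve orientation, the number of sheets is the degree $k$. Choose regular values tending to $0$ whose fibers converge, say to $(z_1,\dots,z_k)$.

Let $\|F(x)\|\le\varepsilon$ and let $e$ be a unit vector. The function

$$Q(w)=\prod_{F(z)=w}\langle z-x,e\rangle$$

is holomorphic on the regular values and bounded by $2^k$, so it extends holomorphically to $U$. Since $F$ is open, $x$ is a limit of points whose images are regular values. Thus $Q(F(x))=0$. The Schwarz–Pick lemma, on a complex line through $0$ and $F(x)$, gives

$$\prod_{j=1}^k|\langle z_j-x,e\rangle|=|Q(0)|\le2^k\varepsilon/\sigma.$$

For $u\ne0$, the mean of $\ln|\langle u,e\rangle|$ over the unit sphere is

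$$\ln\|u\|-\tfrac12\sum_{i=1}^{m-1}\tfrac1i\ \ge\ \ln\|u\|-\ln(2\sqrt m).$$

So for some $e$ the product above is at least $(2\sqrt m)^{-k}\prod_j\|z_j-x\|$. Therefore $x$ is within $4\sqrt m(\varepsilon/\sigma)^{1/k}$ of one of $z_1,\dots,z_k$, and the result follows. ■

### 3.3 Nash Equilibrium Problems on Hadamard Manifolds

Let $X=\prod_iX_i$ be a product of strategy sets, and let $V=(V_i)$ collect the gradients of the players' costs in their own variables. Fix constants $b_i\ge\sigma>0$. Suppose that, for each game of the class:

- the cost of player $i$ is $b_i$-strongly convex in $x^i$;
- $V_i$ is $(b_i-\sigma)$-Lipschitz in the other strategies, for the maximum of their distances.

The Nash equilibria are the solutions of the (VIP), see [17, Proposition 3.1], and $V$ need not be monotone. Both conditions pass to convex combinations. Given two $\varepsilon$-solutions $x,y$, choose $i$ maximizing $d(x^i,y^i)$. Testing with deviations of player $i$ gives

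$$-2\varepsilon\le\langle V_i(x),\exp_{x^i}^{-1}y^i\rangle+\langle V_i(y),\exp_{y^i}^{-1}x^i\rangle\le-\sigma d^2(x^i,y^i).$$

Hence $\kappa(\varepsilon,\sqrt{2n\varepsilon/\sigma})=1$.

## 4 Bregman Distances and Sets of Solutions

In Sections 4 to 6 we make the following assumption.

**General Assumption (GA):** If $W_1,\dots,W_J\in\operatorname{co}\mathcal K$ and $\varphi_1,\dots,\varphi_J$ are continuous nonnegative functions on $X$ with sum $1$, then the problem with field $\sum_j\varphi_jW_j$ has an exact solution.

**Remark 4.1** *For the (VIP), (GA) holds for every class, by Theorem 2.2. It is a restriction only for singularity problems. It holds in Section 3.2, because $\sum_j\varphi_jW_j$ satisfies (3.1).*

Fix $\varepsilon,\rho>0$ and put $\delta=\varepsilon/(5\Lambda)$. Let $Y\subset X$ be a set of minimal cardinality $N$ such that the open $\delta$-balls about its points cover $X$.

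**Definition 4.1** *Let $\mathcal H\subset\operatorname{co}\mathcal K$. A* scenario *for $\mathcal H$ is a $\rho$-separated set $S\subset Y$ for which some $W\in\mathcal H$, called a* witness*, satisfies $r_W\le\varepsilon$ on $S$. The family of scenarios is denoted by $\mathcal S(\mathcal H)$.*

The empty set is a scenario whenever $\mathcal H\neq\emptyset$. Since a scenario has at most $\kappa(\varepsilon,\rho)$ points,

$$|\mathcal S(\operatorname{co}\mathcal K)|\le(N+1)^{\kappa(\varepsilon,\rho)}.\tag{4.1}$$

For $y\in Y$ and $v\in T_yM$, the fields compatible with the answer $v$ at $y$ form the set

$$\mathcal H(y,v)=\{W\in\mathcal H:\|W(y)-v\|\le L\delta\},$$

which is convex if $\mathcal H$ is convex. The next result is the core of the paper.

**Theorem 4.1** *Under (GA), let $\mathcal H\subset\operatorname{co}\mathcal K$ be nonempty and convex. Then there is $y\in Y$ such that every $v\in T_yM$ with $r(y,v)>2\varepsilon+\Lambda\rho$ satisfies*

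$$|\mathcal S(\mathcal H(y,v))|\le\frac n{n+1}\,|\mathcal S(\mathcal H)|.\tag{4.2}$$

**Proof.** Suppose not. Then each $y\in Y$ has a vector $v_y$ with $r(y,v_y)>2\varepsilon+\Lambda\rho$ for which (4.2) fails. In particular we can choose $W_y\in\mathcal H(y,v_y)$.

Normalize the functions $\max\{0,\delta-d(\cdot,y)\}$ to obtain a partition of unity $\{\varphi_y\}$ on $X$. By (GA), the field $\sum_y\varphi_yW_y$ has a solution $\bar x$. Carathéodory's theorem in $T_{\bar x}M$ gives points $y_0,\dots,y_n\in Y$, possibly repeated, and convex coefficients $\lambda_0,\dots,\lambda_n$ such that

$$d(\bar x,y_i)<\delta\ \text{ for all } i,\qquad r\Big(\bar x,\sum_{i=0}^n\lambda_iW_{y_i}(\bar x)\Big)=0.\tag{4.3}$$

Write $\mathcal H_i=\mathcal H(y_i,v_{y_i})$, $\mathcal S_i=\mathcal S(\mathcal H_i)$ and $\mathcal S=\mathcal S(\mathcal H)$. Thus $\mathcal S_i\subset\mathcal S$.

*Claim 1. If $S\in\mathcal S_i$ for some $i$, then every point of $S$ is at distance greater than $\rho$ from $y_0$.*

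Let $U\in\mathcal H_i$ be a witness for $S$. By Lemma 3.1 and $d(y_0,y_i)<2\delta$,

$$r_U(y_0)\ge r_U(y_i)-2\Lambda\delta\ge r(y_i,v_{y_i})-3\Lambda\delta>\varepsilon+\Lambda\rho.$$

The claim follows because $r_U$ is $\Lambda$-Lipschitz and at most $\varepsilon$ on $S$.

*Claim 2. If $S\in\mathcal S_i$ for all $i$, then $S\cup\{y_0\}\in\mathcal S$.*

Take witnesses $U_i\in\mathcal H_i$ and put $U=\sum_i\lambda_iU_i\in\mathcal H$. Since $r$ is convex in its second argument, $r_U\le\varepsilon$ on $S$. The field $U_i-W_{y_i}$ is $2L$-Lipschitz and has norm at most $2L\delta$ at $y_i$. So it has norm at most $4L\delta$ at $\bar x$. By (4.3) and Lemma 3.1, $r_U(\bar x)\le4\Lambda\delta$, and hence $r_U(y_0)\le5\Lambda\delta=\varepsilon$. Finally, $S\cup\{y_0\}$ is $\rho$-separated by Claim 1.

Now let $\mathcal I=\bigcap_i\mathcal S_i$. By the two claims, $S\mapsto S\cup\{y_0\}$ maps $\mathcal I$ injectively into $\mathcal S\setminus\bigcup_i\mathcal S_i$. In the sum $\sum_i|\mathcal S_i|$, the members of $\mathcal I$ are counted $n+1$ times, their images are not counted, and every other member of $\mathcal S$ is counted at most $n$ times. Therefore

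$$\sum_{i=0}^n|\mathcal S_i|\le(n+1)|\mathcal I|+n\big(|\mathcal S|-2|\mathcal I|\big)\le n|\mathcal S|.$$

This is impossible, since each of the $n+1$ terms exceeds $\frac n{n+1}|\mathcal S|$. ■

### 4.1 A Fejér Identity for Bregman Distances

Let $h(\mu)=\sum_S\mu(S)\ln\mu(S)$ on the probability distributions over scenarios. Its Bregman distance is

$$D_h(\nu,\mu)=\sum_S\nu(S)\ln\frac{\nu(S)}{\mu(S)}.$$

**Lemma 4.1** *Let $\mu,\mu'$ be the uniform distributions on nonempty families $\mathcal S\supset\mathcal S'$. Then $D_h(\mu',\mu)=\ln(|\mathcal S|/|\mathcal S'|)$, and every distribution $\nu$ supported in $\mathcal S'$ satisfies*

$$D_h(\nu,\mu')=D_h(\nu,\mu)-D_h(\mu',\mu).$$

*In particular, $\mu'$ is the unique minimizer of $D_h(\cdot,\mu)$ among these distributions.*

**Proof.** On $\mathcal S'$ the ratio $\mu'/\mu$ is constant and equal to $|\mathcal S|/|\mathcal S'|$, which gives both identities. Also $D_h(\nu,\mu')>0$ unless $\nu=\mu'$. ■

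## 5 The Algorithm

The data are $X$, $\mathcal K$, $\varepsilon$ and $\rho$. The field $V\in\mathcal K$ is unknown and can only be evaluated.

**Scenario Algorithm**

**Initialization:** Let $\mathcal H^0=\operatorname{co}\mathcal K$ and let $\mu^0$ be uniform on $\mathcal S(\mathcal H^0)$.

**Main Steps:** For $j=1,2,\dots$

1. Choose a point $x^j\in Y$ given by Theorem 4.1 for $\mathcal H^{j-1}$.
2. Obtain any $v^j$ with $\|v^j-V(x^j)\|\le L\delta$.
3. If $r(x^j,v^j)\le2\varepsilon+\Lambda\rho$, stop and return $x^j$.
4. Otherwise put $\mathcal H^j=\mathcal H^{j-1}(x^j,v^j)$ and
$$\mu^j=\arg\min\{D_h(\mu,\mu^{j-1}):\ \operatorname{supp}\mu\subset\mathcal S(\mathcal H^j)\}.$$

**Remark 5.1** *By induction, each $\mathcal H^j$ is convex and contains $V$, and $\mu^j$ is uniform on $\mathcal S(\mathcal H^j)$. So the algorithm is well defined. It does not need to know $\kappa$.*

**Remark 5.2** *Steps 1 and 4 use no evaluations of $V$, but they require computations with the class $\mathcal K$. We make no claim about the cost of those computations.*

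## 6 Convergence without Monotonicity

**Theorem 6.1** *Let $\mathcal K$ be any nonempty class of $L$-Lipschitz vector fields on $X$ bounded by $B$. Consider the (VIP), or the singularity problem under (GA). For all $\varepsilon,\rho>0$ and all $V\in\mathcal K$, the algorithm returns a $(3\varepsilon+\Lambda\rho)$-solution for $V$. The number of evaluations is at most*

$$1+(n+1)\,\kappa(\varepsilon,\rho)\ln(N+1)\ \le\ 1+n(n+1)\,\kappa(\varepsilon,\rho)\left(aD+\ln\Big(2+\frac{10\Lambda D}{\varepsilon}\Big)\right).$$

**Proof.** Let $\nu$ be the point mass at the empty scenario, which belongs to every $\mathcal S(\mathcal H^j)$. If iteration $j$ does not stop, Lemma 4.1 and (4.2) give

$$D_h(\nu,\mu^j)=D_h(\nu,\mu^{j-1})-D_h(\mu^j,\mu^{j-1}),\qquad D_h(\mu^j,\mu^{j-1})\ge\ln\frac{n+1}n\ge\frac1{n+1}.$$

We have $D_h(\nu,\mu^j)\ge0$, and $D_h(\nu,\mu^0)\le\kappa(\varepsilon,\rho)\ln(N+1)$ by (4.1). This proves the first bound, and Lemma 2.1 gives the second. At the last iteration, Lemma 3.1 yields

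$$r_V(x^j)\le r(x^j,v^j)+\Lambda\delta\le3\varepsilon+\Lambda\rho.\qquad■$$

Read in the other direction, the theorem describes all hard classes.

**Corollary 6.1** *Under the assumptions of Theorem 6.1, suppose that every deterministic algorithm needs at least $J+1$ evaluations, in the worst case over $\mathcal K$, to find a $(3\varepsilon+\Lambda\rho)$-solution. Then some field in $\operatorname{co}\mathcal K$ has a $\rho$-separated set of at least $J/((n+1)\ln(N+1))$ $\varepsilon$-solutions.*

**Proof.** Solve the first bound of Theorem 6.1 for $\kappa(\varepsilon,\rho)$. ■

It suffices to count exact solutions when the count is stable under smooth perturbations.

**Corollary 6.2** *Let $\mathcal K$ be as in Theorem 6.1. Suppose that, for some $\tau>0$ and some integer $q\ge1$, the (VIP) with field $W+E$ has at most $k$ exact solutions whenever $W\in\operatorname{co}\mathcal K$ and $E$ is a smooth field with $\|E\|_{C^q(X)}\le\tau$. Then, for $0<\eta\le1$, an $\eta$-solution for any $V\in\mathcal K$ can be found with at most*

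$$2qk\,n(n+1)\ln(1/\eta)+C$$

*evaluations, where $C$ does not depend on $\eta$ or $V$.*

**Proof.** Let $x$ be an $\varepsilon$-solution for $W\in\operatorname{co}\mathcal K$. Let $x'$ be the point of $X$ nearest to $p=\exp_x(-W(x))$. Apply Theorem 2.1, i, to the triangle $[x,x',p]$ at the vertices $x$ and $x'$, add the two inequalities, and use item ii. We obtain

$$d^2(x,x')\le\langle\exp_x^{-1}p,\exp_x^{-1}x'\rangle+\langle\exp_{x'}^{-1}p,\exp_{x'}^{-1}x\rangle\le\varepsilon.$$

The field $z\mapsto-\exp_z^{-1}p-W(z)$ vanishes at $x$. It is Lipschitz on $X$ with a uniform constant, because $p$ stays in a compact set. So its value $e$ at $x'$ has norm at most $C_1\sqrt\varepsilon$. By item ii, $x'$ is an exact solution for $W+E$ whenever $E(x')=e$.

Take $\rho\le1$ and $\varepsilon=c\rho^{2q}$ with $c\le1/16$. Suppose that $W$ has a $\rho$-separated set of $k+1$ $\varepsilon$-solutions. The corresponding points $x'$ are $\rho/2$-separated. Using bump functions on disjoint balls of radius $\rho/4$, we obtain a smooth field $E$ with the prescribed values at all these points and

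$$\|E\|_{C^q(X)}\le C_2\sqrt\varepsilon\,\rho^{-q}=C_2\sqrt c.$$

Here $C_2$ does not depend on $\rho$, $c$ or $W$. For small $c$ this contradicts the hypothesis, so $\kappa(c\rho^{2q},\rho)\le k$. Now apply Theorem 6.1 with $\rho=\eta/(3+\Lambda)$. ■

**Corollary 6.3** *Let $F$ belong to the holomorphic class of Section 3.2, and let $0<\eta\le\sigma$. A point $x$ with $\|F(x)\|\le\eta$ can be found deterministically with $O\big(k^2m^2\ln(2mL/\eta)\big)$ evaluations of $F$, where the implied constant is absolute.*

**Proof.** Take $\rho=\eta/(4L)$ and $\varepsilon=\sigma\big(\rho/(8\sqrt m)\big)^k$. Proposition 3.1 gives $\kappa(\varepsilon,\rho)\le k$. Since $\eta\le\sigma\le L$, we have $\varepsilon\le L\rho$, and so $3\varepsilon+L\rho\le\eta$. Also $\ln(2+20L/\varepsilon)=O(k\ln(2mL/\eta))$. The result follows from Theorem 6.1 and Remark 4.1. ■

## 7 A Lower Bound

**Theorem 7.1** *There are absolute constants $c_0,c_1>0$ with the following property. For all integers $n\ge25$ and $k\ge1$ and all $R\ge nk$, there are a polytope $X\subset\mathbb R^n$ and a finite class $\mathcal K$ with $D,B,L\le R^{c_0}$ such that, for the (VIP):*

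**a.** *$\kappa(\varepsilon,R^{c_0}\sqrt\varepsilon)\le k$ whenever $0<\varepsilon\le R^{-c_0}$;*

**b.** *every deterministic algorithm that finds an $R^{-c_0}$-solution for each $V\in\mathcal K$ needs, in the worst case, at least $c_1kn^2\ln R/\ln n$ exact evaluations.*

By item a, Theorem 6.1 with $\varepsilon$ a suitable fixed negative power of $R$ solves the task in item b with $O(kn^2\ln R)$ evaluations. The two bounds therefore differ by a factor $O(\ln n)$.

Each field of the class will hide about $k/2$ words. The words must be discovered in order, and each letter costs about $n$ evaluations.

### 7.1 The Construction

Put

$$m=2\Big\lfloor\frac{n-1}6\Big\rfloor\ge8,\qquad p=\Big\lceil\frac{\ln R}{\ln m}\Big\rceil,\qquad \ell=mp,\qquad q=\Big\lceil\frac k2\Big\rceil,$$

$$\beta=(2m)^{-p},\qquad\alpha=\frac\beta{40m^2},\qquad\gamma=\frac\alpha m.$$

We work in $\mathbb R^{3m+1}\subset\mathbb R^n$. We write $x\lesssim y$ if $x\le R^{C}y$ for an absolute constant $C$. All the numbers above and their inverses are $\lesssim1$.

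**Boxes.** To each word $w$ of length at most $\ell$ over $\{1,\dots,m\}$ we attach a box $Q_w$, starting from $Q_\emptyset=Q=[0,1]^m$. If $w$ has length $l<\ell$, cut $Q_w$ into $2m$ equal slices along coordinate $1+(l\bmod m)$, and let $Q_{wj}$ be slice number $2j-1$. Each coordinate is cut at most $p$ times. Hence boxes of distinct words of equal length are at distance at least $\beta$.

**Permutations.** Let $\Delta$ be the probability simplex of $\mathbb R^m$. For a permutation $\pi$ of $\{1,\dots,m\}$, define

$$f_\pi(z)=\max_{1\le i<m}\big(z_{\pi(i)}-2i\gamma\big),\qquad F_\pi(u)=\min_{z\in\mathbb R^m}\Big\{f_\pi(z)+\frac{\|z-u\|^2}{2\gamma}\Big\}+\frac\gamma2\|u\|^2.$$

The function $f_\pi$ is convex and $1$-Lipschitz. So the minimizer $z$ is within $\gamma$ of $u$, and the minimum lies between $f_\pi(u)-\gamma/2$ and $f_\pi(u)$. The function $F_\pi$ is $\gamma$-strongly convex, and $\nabla F_\pi(u)=(u-z)/\gamma+\gamma u$ has Lipschitz constant $\lesssim1$. Moreover,

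$$\max_{j\ne\pi(m)}u_j-2\alpha\le F_\pi(u)\le\max_{j\ne\pi(m)}u_j,\qquad\forall u\in\Delta.\tag{7.1}$$

We also have the following locality property.

**(P)** If $i<m$ and $u_{\pi(i)}\ge u_{\pi(i')}$ for all $i'>i$, then $\nabla F_\pi(u)$ is determined by $u$ and $\pi(1),\dots,\pi(i)$.

Indeed, on the ball of radius $\gamma$ about $u$, the $i$-th term of $f_\pi$ dominates all later terms.

**Steps and cells.** The *steps* are the pairs $s=(i,l)$ with $1\le i\le q$ and $0\le l\le\ell$, in lexicographic order. We call $i$ the *stage*. A member of $\mathcal K$ is specified by a permutation $\pi_s$ for each step, where $\pi_{(i,\ell)}$ is the identity. It defines the words

$$w_i=\pi_{(i,0)}(m)\cdots\pi_{(i,\ell-1)}(m),\qquad w_0=\emptyset.$$

Let $w_i|l$ be the prefix of $w_i$ of length $l$. The *cell* of step $s=(i,l)$ is

$$C_s=Q_{w_{i-1}}\times Q_{w_i|l}\subset Q\times Q,$$

with the two factors interchanged when $i$ is even. At a given step, the cells of two members are either equal or at distance at least $\beta$.

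If $l<\ell$, the cell $C_s$ has $m$ *children*, obtained by appending a letter to $w_i|l$. The next cell is child number $\pi_s(m)$, and we call this passage a *descent*. Let $A_su$ be the average of the centers of the children with weights $u\in\Delta$. Then

$$1-u_j\le\frac1{4m}\quad\Longrightarrow\quad A_su\text{ lies in child }j.\tag{7.2}$$

If $l=\ell$, let $A_su$ be the center of $C_s$ for every $u$. In this case the next cell, if there is one, contains $C_s$, and we call the passage a *release*. In both cases $A_s(\Delta)\subset C_s$.

With $\chi(x)=\min\{1,\max\{0,x\}\}$, define for $b\in Q\times Q$

$$\phi_s(b)=\chi\big(2-8\operatorname{dist}(b,C_s)/\beta\big),\qquad\psi_s(b)=\chi\big(3-8\operatorname{dist}(b,C_s)/\beta\big).$$

**The field.** We interpolate the data $(\phi_s,\psi_s,A_s,F_{\pi_s})$ in a variable $t\in[0,T]$, obtaining $\phi(t,b)$, $\psi(t,b)$, $A(t)u$ and $F(t,u)$. On $[0,1]$ they are the data of the first step. Each passage to the next step then takes four unit intervals, called *phases*. In each phase one datum moves linearly to its new value while the others stay fixed. The order is

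$$\phi,\ \psi,\ A,\ F\ \text{ in a descent},\qquad\psi,\ \phi,\ A,\ F\ \text{ in a release}.$$

Consequently, at each time, every cell entering $\psi$ contains every cell entering $\phi$. In particular $\psi=1$ wherever $\phi>0$.

The $q-1$ phases in which $\phi$ changes during a release are the *rising blocks*. The closures of the $q$ complementary intervals are the *falling blocks*. The function $\phi$ is nondecreasing in $t$ on rising blocks and nonincreasing on falling blocks. Let $\theta$ be continuous, with $\theta(0)=1-3\alpha/2$, slope $\alpha/(2T)$ on falling blocks and slope $-\alpha/(2T)$ on rising blocks. Then $1-2\alpha\le\theta\le1-\alpha$.

On $X=[0,T]\times(Q\times Q)\times\Delta$ we define

$$V(t,b,u)=\Big(\theta(t)-\phi(t,b),\ \ \psi(t,b)\big(b-A(t)u\big),\ \ \psi(t,b)\nabla_uF(t,u)\Big).\tag{7.3}$$

It is clear that $D,B,L\lesssim1$.

### 7.2 Counting the Solutions

Fix $W\in\operatorname{co}\mathcal K$. We regard its coefficients as a probability on $\mathcal K$ and write $W=\mathbb EV$. Put

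$$Z_t=\{b:\ \mathbb E\phi(t,b)\ge1-3\alpha\},\qquad I=\{t:\ Z_t\ne\emptyset\}.$$

On each block the sets $Z_t$ are nested, so $I$ meets the block in an interval, possibly empty.

For every member, $\psi(t,\cdot)$ is constant on $Z_t$. To see this, let $b,b'\in Z_t$. Since $1-3\alpha>1/2$, some member has $\phi(t,\cdot)>0$ at both points. So both are within $\beta/4$ of the larger cell $C$ entering its $\phi(t,\cdot)$. A cell $C_s$ entering $\psi(t,\cdot)$, for any member, either contains $C$ or is at distance at least $\beta$ from it. Hence $\psi_s$ equals $1$ at both points or $0$ at both points.

For $t\in I$, denote this constant value by $\omega(t)\in[0,1]$. It depends on the member, and $\mathbb E\omega(t)\ge1-3\alpha\ge1/2$. Define

$$\hat u(t)=\arg\min_{u\in\Delta}\mathbb E[\omega(t)F(t,u)],\qquad\bar A(t)=\frac{\mathbb E[\omega(t)A(t)]}{\mathbb E\omega(t)},$$

$$\hat b(t)=\bar A(t)\hat u(t),\qquad\Phi(t)=\mathbb E\phi(t,\hat b(t)).$$

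**Lemma 7.1** *On the intersection of $I$ with a block, $\hat u$ and $\hat b$ have Lipschitz constants $\lesssim1$. There $\Phi$ is nonincreasing if the block is falling, and nondecreasing if it is rising. If the probability is concentrated on one member of $\mathcal K$, then $I=[0,T]$ and $\Phi\equiv1$.*

**Proof.** Two times $t,t'\in I$ in one block have a common point in $Z_t\cap Z_{t'}$. Hence $|\omega(t)-\omega(t')|\le|t-t'|$. The function minimized by $\hat u(t)$ is $\gamma/2$-strongly convex, and its gradient has Lipschitz constant $\lesssim1$ in $t$. This proves the first assertion. In particular $\Phi$ is continuous on the intersection.

Consider a phase in which $\phi=\phi_s$ is fixed, and a time $t\in I$ in it. There is a cell $C$ such that the event $\{C_s=C\}$ has probability at least $1-3\alpha$, and $\omega(t)=1$ on this event. We claim that $\hat b(t)$ is within $\beta/8$ of $C$. This is trivial on $[0,1]$. There are three other cases.

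*Second and third phases of a descent.* Here $C$ is child number $j$ of a cell $C^-$, and $\omega$ vanishes on members whose previous cell is not $C^-$. The function $F$ is still that of the previous step, and its permutation ends in $j$ on the event $\{C_s=C\}$. Comparing $\hat u(t)$ with the $j$-th vertex of $\Delta$ and using (7.1), we get

$$(1-3\alpha)\max_{i\ne j}\hat u_i(t)-2\alpha\le3\alpha.$$

So $1-\hat u_j(t)\le10m\alpha\le1/(4m)$. By (7.2), the old map $A$ sends $\hat u(t)$ into $C$. So does the new one, which enters only in the third phase, when $\omega$ is the indicator of $\{C_s=C\}$. Thus $\hat b(t)\in C$.

*Fourth phase of a descent, and third and fourth phases of a release.* Here $\omega$ is the indicator of $\{C_s=C\}$, and $A(t)\Delta\subset C$ on this event. Thus $\hat b(t)\in C$.

*First phase of a release.* Here $A(t)u$ is the center of $C_s$. So $\hat b(t)$ is within $6\alpha\sqrt{2m}\le\beta/8$ of the center of $C$.

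The claim shows that $\Phi$ is constant on such a phase, equal to the probability of $\{C_s=C\}$. In a phase where $\phi$ changes, $\omega$, $A$ and $F$ are fixed. Then $\hat b$ is constant, and $\Phi$ is affine and varies in the same direction as $\phi$. By continuity this proves the monotonicity.

For a single member, every $Z_t$ is nonempty and $\Phi=1$ on the phases with fixed $\phi$. Each other phase lies between two of these, so $\Phi\equiv1$. ■

**Proof of Theorem 7.1, a.** Let $x=(t,b,u)$ be an $\varepsilon$-solution for $W$, with $\varepsilon\le\alpha$. Let $W_1(x)=\theta(t)-\mathbb E\phi(t,b)$ be the first component of $W(x)$. Testing with $(0,b,u)$ and $(T,b,u)$ gives

$$t\,W_1(x)\le\varepsilon,\qquad-(T-t)W_1(x)\le\varepsilon.\tag{7.4}$$

For $t\le1$ we have $\phi\equiv1$ and $W_1(x)<0$. So in all cases $W_1(x)\le\varepsilon\le\alpha$, which implies $b\in Z_t$.

Testing with $(t,b,\hat u(t))$ and using strong convexity gives $\frac\gamma2\|u-\hat u(t)\|^2\le\varepsilon$. Testing with $(t,\bar A(t)u,u)$ gives $\frac12\|b-\bar A(t)u\|^2\le\varepsilon$. Therefore

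$$\|u-\hat u(t)\|+\|b-\hat b(t)\|+\big|W_1(x)-(\theta-\Phi)(t)\big|\lesssim\sqrt\varepsilon.\tag{7.5}$$

By (7.4), either $t\ge T-\sqrt\varepsilon$ or $|W_1(x)|\le\sqrt\varepsilon$.

Now take two $\varepsilon$-solutions $x,x'$ with times $t\le t'$ in the same block. By Lemma 7.1, $\theta-\Phi$ increases at rate at least $\alpha/(2T)$ on $[t,t']$ if the block is falling, and decreases at least at that rate if it is rising. We show that $t'-t\lesssim\sqrt\varepsilon$.

- On a rising block, $t'\le T-1$. So $|\theta-\Phi|\lesssim\sqrt\varepsilon$ at both times, and the estimate follows.
- On a falling block, the estimate is clear if $t\ge T-\sqrt\varepsilon$. Otherwise $W_1(x')-W_1(x)\le\varepsilon+\sqrt\varepsilon$, and it follows from (7.5).

By Lemma 7.1 and (7.5), $\|x-x'\|\lesssim\sqrt\varepsilon$. There are $2q-1\le k$ blocks, so item a holds when $c_0$ is large. ■

### 7.3 Counting the Evaluations

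**Proof of Theorem 7.1, b.** Let $V\in\mathcal K$ and $\varepsilon=R^{-c_0}$, with $c_0$ large. Since $\Phi\equiv1$, (7.5) shows that every $\varepsilon$-solution $x=(t,b,u)$ has $V_1(x)\le-\alpha/2$. Then $t\ge T-1$ by (7.4). As $b\in Z_t$, the point $b$ is within $\beta/4$ of the last cell. Hence two members with different words $w_q$ have no common $\varepsilon$-solution. It suffices to answer

$$J=\frac{q\,\ell\,(m-2)}4\ \ge\ c_1\,\frac{kn^2\ln R}{\ln n}$$

queries while leaving $w_q$ undetermined.

Say that a point *touches* a box if its distance to the box is less than $\beta/2$. Among the words of a given length, a point of $Q$ touches the box of at most one. Let $b^{(i)}$ be the component of $b$ in the factor of $Q\times Q$ that carries the word $w_i$. Two facts follow from (7.3) and the order of the phases, for a query $(t,b,u)$ with $t$ in the passage from a step $s$ to the next step $s^+$:

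- if $b$ touches neither $C_s$ nor $C_{s^+}$, the answer is $(\theta(t),0,0)$;
- if $b$ does not touch $C_{s^+}$, the answer is determined by the query, $C_s$ and $\nabla F_{\pi_s}(u)$.

The adversary treats the stages in order. At the start of stage $i$, it fixes $\pi_{(i,l)}$ for $l<\ell/2$ so that $Q_{w_i|(\ell/2)}$ is not touched by the component $b^{(i)}$ of any earlier query. This is possible, since each query excludes at most one prefix and

$$m^{\ell/2}\ge(m^p)^4>qm^2p/4\ge J.$$

It then spends $(m-2)/2$ queries on each step $s=(i,l)$ with $\ell/2\le l<\ell$, building $\pi_s$ from left to right. On a query $(t,b,u)$ it does two things.

1. It appends to $\pi_s$ an unused index $j$ with the largest $u_j$.
2. If $b^{(i)}$ touches $Q_{(w_i|l)j'}$ for an index $j'$ that is still unused, it also appends $j'$.

At most $m-2$ indices are used in this way. The adversary then completes $\pi_s$ arbitrarily and goes on.

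A query made during step $s=(i,l)$ touches no later cell. For the remaining cells of stage $i$ and the cells of stage $i+1$, this follows from rule 2, because their factor carrying $w_i$ lies in $Q_{(w_i|l)\pi_s(m)}$. For a stage $i'\ge i+2$, it follows from the later choice of the prefix of $w_{i'-1}$.

The answer therefore depends only on the permutations before step $s$ and on $\nabla F_{\pi_s}(u)$. The former are fixed, and the latter is determined by rule 1 and property (P). So every answer is consistent with all later choices. After $J$ queries, at least two values remain possible for the last letter of $w_q$. ■

## 8 Conclusion

For a class of uniformly bounded Lipschitz fields on a compact convex subset of a Hadamard manifold, we have bounded the number of evaluations needed to solve the (VIP) by the number of separated approximate solutions in the convex hull of the class, times a factor depending on the dimension and the covering number. Monotonicity, in any geometry, is one way to keep the solution number small, but the method does not use it. In the worst case over classes, the bound is optimal for deterministic methods up to a factor $O(\ln n)$, in the range of Theorem 7.1.

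A small solution number is sufficient but not necessary for a particular class to be easy. The method is also not claimed to run in polynomial time, and it does not cover general multivalued fields. It remains to close the logarithmic gap, to extend the lower bound to randomized methods, and to find classes with several solutions for which the evaluation points can be computed efficiently.
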